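# A SHORT CONVERGENCE PROOF FOR NON-STATIONARY PARALLEL MULTISPLITTING AOR METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorems of Fuster, Migallón and Penadés for synchronous and asynchronous non-stationary multisplitting AOR methods. As in their work, $A=D-B$ is an H-matrix with diagonal $D$, the splittings $B=L_j+V_j$ satisfy $|B|=|L_j|+|V_j|$, and the parameters satisfy $0\le\mu\le\omega$ and $0<\omega<2/(1+\rho(|D|^{-1}|B|))$. In the asynchronous case each processor must update infinitely often. The proof applies one triangle inequality to the componentwise maximum of the errors. It uses no weight vector, norm or iteration matrix, and the only result taken from matrix theory is the Neumann series. For the synchronous method it also gives an explicit componentwise error bound.

**Key words.** multisplitting, AOR method, non-stationary iterations, asynchronous iterations, H-matrices, componentwise error bounds.

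## 1. Introduction

We are concerned with the parallel solution of a linear system

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$. In the multisplitting methods of O'Leary and White [9], each of $r$ processors works with its own splitting of $A$. Their results are combined by nonnegative diagonal matrices $E_1,\dots,E_r$ whose sum is $I$.

Write $A=D-B$ with $D=\operatorname{diag}(A)$. For $j=1,\dots,r$, let $B=L_j+V_j$ with $L_j$ strictly lower triangular. When $D$ is nonsingular, a sweep of the accelerated overrelaxation (AOR) method of Hadjidimos [7] with the $j$th splitting takes $x$ to the vector $P_jx$ defined by

$$(D-\mu L_j)P_jx=\big[(1-\omega)D+(\omega-\mu)L_j+\omega V_j\big]x+\omega b. \tag{1.2}$$

Frommer and Mayer [5] treated multisplittings of this kind for $\mu=\omega$, and Wang [13] treated the two-parameter case. Bru, Elsner and Neumann [2] considered models in which a processor may perform several local steps before communicating. These non-stationary models were analyzed for H-matrices by Mas, Migallón, Penadés and Szyld [8].

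Fuster, Migallón and Penadés [6, Theorems 4.1 and 4.2, and Remark 1] proved that the non-stationary methods built from (1.2) converge, both synchronously and asynchronously with a regulated order of updates, under the following hypotheses.

- **(H1)** $A$ is an H-matrix.
- **(H2)** $|B|=|L_j|+|V_j|$ for $j=1,\dots,r$.
- **(H3)** $0\le\mu\le\omega$ and $0<\omega<2/(1+\rho)$, where $\rho=\rho(|D|^{-1}|B|)$.

Their proof majorizes the iteration matrices by means of Ostrowski's bound for the inverse of an H-matrix. It then uses M-matrix theory to construct one weighted maximum norm for $\omega\le1$ and another for $\omega>1$. The asynchronous part is referred to the proofs in [2] and [8].

The most economical earlier approach that we know also uses a weighted norm. One chooses $\sigma$ slightly larger than $\rho$, constructs a positive vector $v$ with $|D|^{-1}|B|v\le\sigma v$, and proves that each sweep contracts the corresponding norm by the factor $|1-\omega|+\omega\sigma$. Vigna [12, Theorems 1 and 2] does this for SOR on M-matrices, by induction over the components. Chow, Frommer and Szyld [4, Lemma 2 and Theorem 3] give the analogous estimate for Richardson's method.

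The proof below does not need to show that a sweep is a contraction. We take the componentwise maximum of all the errors in a finite part of the computation. By definition, this vector bounds both the input and the output of each sweep, so it can be inserted directly into the implicit equation (1.2). Nothing has to be solved for $P_jx$. The weight vector, the norm, the induction over components and the separate treatment of $\omega>1$ all become unnecessary.

The ingredients are classical. The triangle inequality in Lemma 2.2 is the AOR form of the estimate in the textbook proof for Gauss–Seidel under diagonal dominance, which is also used in [12]. Controlling a vector of errors by a nonnegative matrix is the idea behind P-contractions [10] and contraction in vectorial norms [11]; for asynchronous iterations see [3] and the nested boxes of [1]. Bounding a running maximum and then passing to the upper limit is a standard device for difference inequalities. What we contribute is their combination into a short proof of the theorems of [6].

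Section 2 contains two lemmas, Section 3 describes the methods, and Section 4 proves their convergence. The algorithms are those of [6], where numerical experiments can be found.

## 2. Preliminaries

Inequalities, absolute values, maxima and upper limits of vectors and matrices are understood entry by entry, and $\rho(\cdot)$ denotes the spectral radius. We use the Neumann series in the following form: if $C\ge O$ and $\rho(C)<1$, then

$$C^k\to O\qquad\text{and}\qquad (I-C)^{-1}=\sum_{k\ge0}C^k\ge O. \tag{2.1}$$

The matrix $A$ is an *H-matrix* if its comparison matrix $\langle A\rangle=|D|-|B|$ can be written as $sI-C$ with $C\ge O$ and $\rho(C)<s$. The first lemma is well known, and we prove it to keep the paper self-contained.

**Lemma 2.1.** *If $A$ is an H-matrix, then $D$ and $A$ are nonsingular and $\rho(|D|^{-1}|B|)<1$.*

*Proof.* By (2.1) applied to $C/s$, we have $\langle A\rangle^{-1}\ge O$. Hence a vector $z\in\mathbb C^n$ with $|D||z|\le|B||z|$, that is, with $\langle A\rangle|z|\le0$, must be zero. This inequality holds if $Dz=0$, if $Az=0$, or if $|B|z=\lambda|D|z$ with $|\lambda|\ge1$. The three assertions follow. ∎

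From now on we assume (H1)–(H3), denote the solution of (1.1) by $\xi$, and set

$$T=|1-\omega|I+\omega|D|^{-1}|B|\ge O .$$

By Lemma 2.1 and (H3),

$$\rho(T)\le|1-\omega|+\omega\rho=\max\{1-\omega(1-\rho),\ \omega(1+\rho)-1\}<1, \tag{2.2}$$

so (2.1) applies to $T$.

**Lemma 2.2.** *Assume (H1)–(H3). If $|x-\xi|\le u$ and $|P_jx-\xi|\le u$, then $|P_jx-\xi|\le Tu$.*

*Proof.* Put $\varepsilon=x-\xi$ and $\eta=P_jx-\xi$. Substituting $b=(D-L_j-V_j)\xi$ in (1.2) gives

$$D\eta=(1-\omega)D\varepsilon+L_j\big(\mu\eta+(\omega-\mu)\varepsilon\big)+\omega V_j\varepsilon .$$

Since $\mu$ and $\omega-\mu$ are nonnegative,

$$|D||\eta|\le|1-\omega||D|u+\omega\big(|L_j|+|V_j|\big)u=|D|Tu. \qquad ∎$$

## 3. Non-stationary methods

Let arbitrary integers $q(l,j)\ge1$ be given, not necessarily bounded. Starting from a vector $x^{(l)}$, processor $j$ computes the *local iterates*

$$P_j^{\,k}x^{(l)},\qquad k=1,\dots,q(l,j).$$

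In the synchronous method, the last local iterates of all the processors are averaged.

**Algorithm 1 (Synchronous method).** Choose $x^{(0)}$. For $l=0,1,\dots$, step $l$ computes the local iterates of every processor and then

$$x^{(l+1)}=\sum_{j=1}^rE_jP_j^{\,q(l,j)}x^{(l)}. \tag{3.1}$$

For the asynchronous methods, a sequence $j_0,j_1,\dots$ in $\{1,\dots,r\}$ gives the order in which the processors update. We assume that each processor occurs infinitely often. This includes the *regulated* sequences of [6], in which each processor occurs in every window of some fixed length. Let $l+r_l$ be the first index after $l$ at which $j_l$ occurs again. The two schemes [6, (3.4) and (3.6)] are as follows.

**Algorithm 2 (Asynchronous methods).** For $l=0,1,\dots$, set

$$x^{(l+r_l)}=(I-E_{j_l})x^{(l+r_l-1)}+E_{j_l}z^{(l)}, \tag{3.2}$$

where, according to the scheme,

$$z^{(l)}=P_{j_l}^{\,q(l,j_l)}x^{(l)}\qquad\text{or}\qquad z^{(l)}=\sum_{j=1}^rE_jP_j^{\,q(l,j)}x^{(l)}. \tag{3.3}$$

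It is convenient to label an update by the time at which it ends. Choose $m$ so that every processor occurs among $j_0,\dots,j_{m-1}$. For $t\ge m$, let $l(t)$ be the last index before $t$ at which $j_t$ occurs. Then $t=l(t)+r_{l(t)}$, so the map $t\mapsto l(t)$ is injective, and therefore $l(t)\to\infty$. Equation (3.2) gives

$$x^{(t)}=(I-E_{j_t})x^{(t-1)}+E_{j_t}z^{(l(t))},\qquad t\ge m. \tag{3.4}$$

We allow $x^{(0)},\dots,x^{(m-1)}$ to be arbitrary, which covers every way of starting (3.2).

## 4. Convergence

We begin with the main theorem of [6], supplemented by an error bound.

**Theorem 4.1.** *Assume (H1)–(H3), and let $q(l,j)\ge1$ for all $l$ and $j$. For every $x^{(0)}\in\mathbb R^n$, the iteration (3.1) converges to $\xi$, and*

$$|x^{(N)}-\xi|\le T^N(I-T)^{-1}|x^{(0)}-\xi|,\qquad N=0,1,2,\dots. \tag{4.1}$$

*Proof.* Fix $N$. For $0\le l\le N$, let $u_l$ be the componentwise maximum of $|y-\xi|$, where $y$ runs over $x^{(l)}$ and the finitely many iterates, local and averaged, computed in steps $l,\dots,N-1$.

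Every sweep in these steps has its input and its output in this list. By Lemma 2.2, each local iterate $y$ of these steps satisfies $|y-\xi|\le Tu_l$. So do the averages $x^{(l+1)},\dots,x^{(N)}$, because $E_j\ge O$ and $\sum_jE_j=I$. Thus $Tu_l$ bounds the error of every vector in the list, except possibly $x^{(l)}$. It follows that

$$u_{l+1}\le Tu_l\quad(0\le l<N)\qquad\text{and}\qquad u_0\le|x^{(0)}-\xi|+Tu_0 .$$

Since $T\ge O$ and $(I-T)^{-1}\ge O$, we obtain

$$|x^{(N)}-\xi|=u_N\le T^Nu_0\le T^N(I-T)^{-1}|x^{(0)}-\xi| .$$

The right-hand side tends to zero by (2.1). ∎

In the asynchronous case, a maximum shows that the errors are bounded, and an upper limit shows that they tend to zero.

**Theorem 4.2.** *Assume (H1)–(H3), and let $q(l,j)\ge1$ for all $l$ and $j$. Suppose that every processor occurs infinitely often in $\{j_l\}$, as it does in a regulated sequence. Then both schemes of Algorithm 2 converge to $\xi$ for all starting vectors.*

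*Proof.* Put $e_t=|x^{(t)}-\xi|$. For $t\ge m$, let $w_t$ be the componentwise maximum of $|y-\xi|$ over the local iterates $y$ computed in forming $z^{(l(t))}$. For either choice in (3.3) we have $|z^{(l(t))}-\xi|\le w_t$. Hence (3.4) and Lemma 2.2 give, for $t\ge m$,

$$e_t\le(I-E_{j_t})e_{t-1}+E_{j_t}w_t, \tag{4.2}$$

$$w_t\le T\max\{e_{l(t)},\,w_t\}. \tag{4.3}$$

Fix $N\ge m$, and put $a=\max_{t<m}e_t$ and $u=\max_{m\le t\le N}w_t$. By (4.2) and induction, $e_t\le a+u$ for all $t\le N$. Then (4.3) yields $u\le T(a+u)$, so $u\le(I-T)^{-1}Ta$. This bound does not depend on $N$, and therefore $w=\limsup_t w_t$ is finite.

Take any vector $c>w$. For all large $t$ we have $w_t\le c$, and (4.2) gives

$$e_t-c\le(I-E_{j_t})(e_{t-1}-c). \tag{4.4}$$

The matrices $I-E_{j_t}$ are diagonal with entries in $[0,1]$. For each $i$, some $j$ has $(E_j)_{ii}\ge1/r$, and this $j$ occurs infinitely often. The products of these matrices, starting from any index, therefore tend to $O$. Iterating (4.4) gives $\limsup_te_t\le c$, and letting $c$ decrease to $w$ gives $\limsup_te_t\le w$.

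Since $l(t)\to\infty$, taking upper limits in (4.3) now yields $w\le Tw$. As $(I-T)^{-1}\ge O$, we conclude that $w=0$, and hence $e_t\to0$. ∎

**Remarks.**

1. By (2.2) and (4.1), the asymptotic convergence factor of Algorithm 1 is at most $|1-\omega|+\omega\rho$. A familiar example shows that neither this factor nor the upper bound on $\omega$ can be improved for the whole class. Take $r=1$, $\mu=0$, $q\equiv1$ and
$$A=\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad 0\le\rho<1 .$$
Each step multiplies the error by a matrix with eigenvalues $1-\omega\pm\omega\rho$. For $\omega>0$ its spectral radius is $|1-\omega|+\omega\rho$, which is at least $1$ when $\omega\ge2/(1+\rho)$.

2. The matrix $T$ does not depend on $\mu$, $L_j$ or $V_j$. Both proofs therefore remain valid if these change from one sweep to the next, provided that $\omega$ is fixed and (H1)–(H3) hold for each sweep.

3. The triangular form of $L_j$ was used only to ensure that (1.2) defines $P_j$. Under (H1)–(H3) it can be dropped, since $(D-\mu L_j)z=0$ implies $|z|\le T|z|$ and hence $z=0$.

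## REFERENCES

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, Englewood Cliffs, NJ, 1989.

[2] R. Bru, L. Elsner, and M. Neumann, *Models of parallel chaotic iteration methods*, Linear Algebra Appl., 103 (1988), pp. 175–192.

[3] D. Chazan and W. Miranker, *Chaotic relaxation*, Linear Algebra Appl., 2 (1969), pp. 199–222.

[4] E. Chow, A. Frommer, and D. B. Szyld, *Asynchronous Richardson iterations: theory and practice*, arXiv:2009.02015, 2020.

[5] A. Frommer and G. Mayer, *Convergence of relaxed parallel multisplitting methods*, Linear Algebra Appl., 119 (1989), pp. 141–152.

[6] R. Fuster, V. Migallón, and J. Penadés, *Non-stationary parallel multisplitting AOR methods*, Electron. Trans. Numer. Anal., 4 (1996), pp. 1–13.

[7] A. Hadjidimos, *Accelerated overrelaxation method*, Math. Comp., 32 (1978), pp. 149–157.

[8] J. Mas, V. Migallón, J. Penadés, and D. B. Szyld, *Nonstationary parallel relaxed multisplitting methods*, Linear Algebra Appl., 241–243 (1996), pp. 733–747.

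[9] D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630–640.

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[11] F. Robert, M. Charnay, and F. Musy, *Itérations chaotiques série-parallèle pour des équations non-linéaires de point fixe*, Apl. Mat., 20 (1975), pp. 1–38.

[12] S. Vigna, *Supremum-norm convergence for step-asynchronous successive overrelaxation on M-matrices*, arXiv:1404.3327, 2014.

[13] D. Wang, *On the convergence of the parallel multisplitting AOR algorithm*, Linear Algebra Appl., 154–156 (1991), pp. 473–486.
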